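# Sample Size Limits of Wasserstein-Robust Strategy Synthesis for Unbounded-Time Reach-Avoid Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust MDP method of Gracia, Boskos, Lahijanian, Laurenti and Mazo when its $s$-Wasserstein ball of radius $\varepsilon$ is centered at $M$ noise samples. The specification is unbounded-time reach-avoid in a unit cube of $\mathbb R^n$. For $n>2s$, the known guarantee uses of order $\varepsilon^{-n}$ samples. We prove that the method needs that many in the worst case. For every small $\varepsilon$ we construct a system with two affine modes and a grid of mesh $\varepsilon$. For sample sizes from a constant up to order $\varepsilon^{-n}$, the method very likely certifies a probability close to one for a strategy whose true probability is close to zero.

We then show that randomizing the radius gains a square root. Suppose that there are $N$ cells and that their images have size comparable to the mesh. If the radius is uniform on $[\varepsilon,2\varepsilon]$, then $\widetilde O(\varepsilon^{-3s}\sqrt N)$ samples make the certificate valid, for any fixed additive tolerance and confidence. For $n\ge3$, a system with $N\le\varepsilon^{-n}$ cells and many modes shows that order $\varepsilon^{-n/2}$ is still necessary. A lower bound exponential in $n$ also holds when the nominal transition probabilities are exact rather than intervals.

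## 1. Introduction

Switched stochastic systems describe digital controllers acting on noisy plants. Often the dynamics are known, while the noise is available only through samples. The method of Gracia, Boskos, Lahijanian, Laurenti and Mazo [1] then places a Wasserstein ball around the empirical distribution and abstracts the system into a robust Markov decision process (robust MDP). It returns a strategy and a lower bound on the probability of success, which we call the *certificate*.

The certificate is correct when the ball contains the true distribution. In high dimension $n$, guaranteeing this takes of order $\varepsilon^{-n}$ samples. The data-driven experiments in [1] use 10 or 20 samples and treat the radius as a tuning parameter. In single-stage problems, much smaller radii than containment requires are indeed known to suffice. This raises the following question: *how many samples does the certificate need when the time horizon is unbounded?*

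In this work, we show that the dependence on the dimension cannot be removed from this method. Over an unbounded horizon, robust value iteration can amplify the influence of one sample from $1/M$ to a constant. The strategy can therefore memorize the data, even when the radius is large enough to discard many samples at each step. The amplification needs a critical relation between the radius and a cell. A random radius makes few cells critical, and this yields a square-root saving.

Our contributions are the following:

- a system with two affine modes and mesh equal to the radius, on which the method fails with order $\varepsilon^{-n}$ samples, matching the known upper bound for $n>2s$ (Theorem 5.1);
- systems with exact nominal transition probabilities on which it fails with order $\varepsilon^{-n/2}$ samples, and with order $\varepsilon^{-(n-3)}$ samples on finer grids when $s\ge2$ (Theorem 5.2);
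- validity up to a fixed tolerance with $\widetilde O(\varepsilon^{-3s}\sqrt N)$ samples, for a random radius and cell images of size comparable to the mesh (Theorem 6.2); and
- for $n\ge3$, many-mode systems on which a random radius in $[\varepsilon,2\varepsilon]$ fails with order $\varepsilon^{-n/2}$ samples, and every data-dependent radius in that interval fails with order $\varepsilon^{-n/3}$ samples (Theorem 6.3).

### 1.1. Previous Work

The abstraction, the unbounded-time value iteration and the strategy extraction are those of [1]. That paper assumes that the ball contains the true distribution, so our examples do not contradict it. The follow-up work [5] enforces containment through measure concentration. The same route, based on bounds such as [2], underlies the out-of-sample guarantees in [3, 4, 6]. These results give sufficient sample sizes. We know of no earlier proof that this order is necessary for the certificate, nor of a square-root improvement.

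### 1.2. Related Work

For single-stage distributionally robust optimization, radii with a dimension-independent rate give out-of-sample guarantees under assumptions on the loss class [7, 8, 9]. For discounted robust control under Lipschitz assumptions, the robust value function can be estimated at a parametric rate [10]. Tabular results such as [11] use independent samples for each state-action pair, whereas here all pairs share one data set. Ramani [6] shows that non-robust empirical MDPs can fail to certify their own policies. Gracia and Lahijanian [12] show that interval abstractions can remain conservative under refinement. Our examples show that conservatism which depends on the data can make a certificate optimistic.

Several ideas below have earlier sources. Empirical optimizers that exploit unseen sample points appear in stochastic convex optimization [13]. Our upper bound is a stability argument [14], related to leave-one-out analyses of MDPs [15] and to their combination with random reward perturbations [16]. Finding a radius at which a monotone quantity varies slowly is a classical device, used for example for regular Bohr sets [17].

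## 2. Basic Notation

We write $[k:m]=\{k,\dots,m\}$. The vectors $e_1,\dots,e_n$ are the standard basis, and $\mathbf 1$ is their sum. For a distribution $\gamma$ and a function $\varphi$, we write $\gamma\varphi=\int\varphi\,d\gamma$. The optimal transport cost for a ground cost $c$ is $\mathcal T_c$. The order $s\ge1$ is fixed, and $\mathcal W_s$ is the Euclidean $s$-Wasserstein distance. A *cell* of mesh $h$ is a cube $h(k+[0,1)^n)$ with $k\in\mathbb Z^n$. The notation $\widetilde O$ hides logarithmic factors.

## 3. Problem Formulation

We consider the system
$$\mathbf x_{k+1}=f_{u_k}(\mathbf x_k)+\mathbf v_k,\qquad u_k\in U. \tag{3.1}$$
The set of modes $U$ is finite and each $f_u:\mathbb R^n\to\mathbb R^n$ is continuous. The noise is i.i.d. with a distribution $p$ supported in $[-1,1]^n$.

**Definition 3.1 (Instance).** An *instance* consists of System (3.1), a mesh $h$, a safe set $X\subseteq[-\frac12,\frac12]^n$ that is a union of $N$ cells, and a target set that is a union of safe cells. Safe cells outside the target are called *active*.

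We denote by $P_{\rm reach}(x,\sigma)$ the probability under $p$ that strategy $\sigma$, started at $x$, reaches the target before leaving $X$. The data are $M$ independent samples $S=(v^1,\dots,v^M)$ of $p$, with empirical distribution $\widehat p$. From $S$ and a radius $\varepsilon$, the method recalled in Section 4 produces a certificate $V$ and a *synthesized strategy*. We write $V(x)$ for the certificate of the cell containing $x$.

**Definition 3.2 (Validity and Failure).** The synthesis is *$\delta$-valid* if every synthesized strategy satisfies $P_{\rm reach}(x,\sigma)\ge V(x)-\delta$ for all $x\in X$. It *$\kappa$-fails at $x_0$* if $V(x_0)\ge1-\kappa$ and every synthesized strategy satisfies $P_{\rm reach}(x_0,\sigma)\le\kappa$.

**Problem 3.3 (Sample Size).** Given $\delta,\beta\in(0,\frac12)$, determine the sample size beyond which the synthesis is $\delta$-valid with probability at least $1-\beta$ on every instance.

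Throughout, $\kappa\in(0,\frac14]$ is arbitrary but fixed. Thus $\kappa$-failure excludes $\delta$-validity.

### 3.1. Overview of the Approach

Our examples have a *draw* mode, which writes the next noise value into the state at a small risk of becoming unsafe. They also have a *test* mode, which reaches the target. In the abstraction, the adversary can cancel a test indefinitely unless the stored value occurs in the data. The synthesized strategy therefore keeps drawing until it sees a sampled value. This happens quickly under $\widehat p$ and rarely under $p$.

Section 5 realizes this mechanism for a fixed radius. Section 6 studies what is gained by varying the radius. The main proofs are in the appendices.

## 4. Preliminaries

The state set $Q$ consists of the safe cells and the absorbing state $q_u=\mathbb R^n\setminus X$. The target cells form $Q_{\rm tgt}$. For an active $q$, a mode $a$ and $q'\in Q$, we use the tightest bounds allowed in [1]:
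$$\underline P(q,a,q')=\min_{x\in q}\widehat p\{v:f_a(x)+v\in q'\},\qquad \overline P(q,a,q')=\max_{x\in q}\widehat p\{v:f_a(x)+v\in q'\}.$$
The *nominal set* $\widehat\Gamma_{q,a}$ consists of the distributions on $Q$ that lie between these bounds. With $c(q,q')=\operatorname{dist}(q,q')^s$, the adversary chooses from
$$\Gamma_{q,a}=\{\gamma:\ \mathcal T_c(\widehat\gamma,\gamma)\le\varepsilon^s\text{ for some }\widehat\gamma\in\widehat\Gamma_{q,a}\}.$$
This is [1, Definition 5.1], with no restriction on the support of $\gamma$. We call $\varepsilon^s$ the *budget*.

Value iteration starts from the indicator of $Q_{\rm tgt}$. It updates each active cell by $V^{k+1}(q)=\max_a\min_{\gamma\in\Gamma_{q,a}}\gamma V^k$. By [1, Theorem 6.2], the iterates increase to a fixed point $V$, which is the max-min probability of reaching $Q_{\rm tgt}$. Put
$$H(q,a)=\min_{\gamma\in\Gamma_{q,a}}\gamma V,\qquad U^*(q)=\arg\max_aH(q,a).$$

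Strategies are extracted by backward reachability, starting from $Q^0=Q_{\rm tgt}$. The set $Q^m$ is obtained from $Q^{m-1}$ by adding each cell $q$ that has an *eligible* mode, meaning $a\in U^*(q)$ with $\min_{\gamma\in\Gamma_{q,a}}\gamma(Q^{m-1})>0$. A synthesized strategy uses at $q$ a mode that is eligible when $q$ is added. By [1, Theorem 6.6], every cell with $V>0$ is added, and the resulting strategy is optimal for the abstraction.

If $\mathcal W_s(p,\widehat p)\le\varepsilon$, the synthesis is $0$-valid [1, Theorem 6.10]. For $n>2s$ we have $\mathbb E\,\mathcal W_s(p,\widehat p)^s\le C_{n,s}M^{-s/n}$ [2, Theorem 1]. By Markov's inequality,
$$M\ge C_{n,s,\beta}\,\varepsilon^{-n} \tag{4.1}$$
therefore gives $0$-validity with probability at least $1-\beta$.

We bound $V$ from below with the following lemma.

**Lemma 4.1 (Comparison).** Let $D$ be a set of active cells and $\sigma:D\to U$. Let $\varphi:Q\to[0,1]$ equal one on $Q_{\rm tgt}$ and zero outside $D\cup Q_{\rm tgt}$. Suppose that $\gamma\varphi\ge\varphi(q)$ for all $q\in D$ and $\gamma\in\Gamma_{q,\sigma(q)}$. Suppose also that $\sigma$ leaves $D$ almost surely against every adversary. Then $V\ge\varphi$.

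*Proof.* Along a path stopped on leaving $D$, the value of $\varphi$ is a bounded submartingale. Its final value is the indicator of the target. ∎

## 5. Synthesis with a Fixed Radius

### 5.1. Optimality of the Concentration Rate

**Theorem 5.1 (Failure with Two Affine Modes).** Let $n\ge2$. There is $c_0=c_0(n,\kappa)>0$ such that, for every $\varepsilon\in(0,c_0]$, there are an instance with two affine modes and mesh $h=\varepsilon$, and a state $x_0$, with the following property. Whenever
$$48/\kappa\le M\le c_0\,\varepsilon^{-n},$$
the synthesis with radius $\varepsilon$ $\kappa$-fails at $x_0$ with probability at least $1-\kappa$.

The proof is given in Appendix A. Together with (4.1), it shows that the answer to Problem 3.3 for a fixed radius is $\Theta(\varepsilon^{-n})$ when $n>2s$. In particular, a positive radius that depends only on $M$ and is valid on all instances cannot decay faster than $M^{-1/n}$.

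The control problem in the example is easy, since one mode reaches the target from $x_0$ in a single step. The failure is caused entirely by the choice of strategy.

### 5.2. Exact Nominal Transition Probabilities

Theorem 5.1 uses the gap between $\underline P$ and $\overline P$. The next result shows that closing this gap does not remove the dependence on the dimension.

**Theorem 5.2 (Failure without Intervals).** Let $n\ge2$. There is $c_0=c_0(n,s,\kappa)>0$ such that the following holds for every $\varepsilon\in(0,1)$ and every integer $1\le R\le c_0\varepsilon^{-\min\{1,s/2\}}$. There are a state $x_0$ and a two-mode instance of mesh $\varepsilon/R$ whose dynamics are constant on each active cell, so that $\underline P=\overline P$. Whenever
$$1\le M\le c_0R^{-3}(R/\varepsilon)^{n/2},$$
the synthesis with radius $\varepsilon$ $\kappa$-fails at $x_0$ with probability at least $1-\kappa$.

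The proof is also in Appendix A. For $R=1$ the bound has order $\varepsilon^{-n/2}$. For $s\ge2$ and the largest allowed $R$, it has order $\varepsilon^{-(n-3)}$.

## 6. Synthesis with a Variable Radius

In Section 5 the mesh is matched to the radius. We now let the user choose the radius in an interval $[\varepsilon_0,2\varepsilon_0]$ after the instance is fixed.

### 6.1. A Random Radius

**Assumption 6.1.** For every active cell $q$ and mode $a$, each translate of $f_a(q)$ meets at most $\nu$ cells.

For Lipschitz dynamics, this holds with $\nu$ depending only on $n$ and the Lipschitz constant. All our examples satisfy it with $\nu=2^n$.

**Theorem 6.2 (Square-Root Sample Size).** There is $C_0=C_0(n,s,\nu,\delta,\beta)$ such that the following holds for every instance satisfying Assumption 6.1 and every $\varepsilon_0\in(0,\frac12]$. Let $\varepsilon$ be uniform on $[\varepsilon_0,2\varepsilon_0]$ and independent of $S$. If
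$$M\ge C_0\,\varepsilon_0^{-3s}\sqrt N\,\log(2NM),$$
then the synthesis is $\delta$-valid with probability at least $1-\beta$ over $(S,\varepsilon)$.

The proof is given in Appendix B. Changing one sample affects $V$ no more than changing the budget by order $1/M$. Since $V$ is monotone in the budget, a random budget leaves only about $N/M$ sensitive cells, up to powers of $\varepsilon_0$. Frequent noise values are estimated well in any case. Rare ones hit a given cell with probability about $1/M$. The remaining error is therefore governed by $N/M^2$.

### 6.2. Limits of Radius Selection

**Theorem 6.3 (Failure throughout an Interval).** Let $n\ge3$. There are $c_0,C_0>0$, depending only on $n,s,\kappa$, such that the following holds for every $\varepsilon_0\in(0,c_0]$. Each statement below holds for some state $x_0$ and some instance that has $N\le\varepsilon_0^{-n}$, has at most $N$ modes, and satisfies Assumption 6.1 with $\nu=2^n$.

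1. If $C_0\le M\le c_0\varepsilon_0^{-n/2}$, then for each $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$ the synthesis $\kappa$-fails at $x_0$ with probability at least $1-\kappa$.
2. If $C_0\le M\le c_0\varepsilon_0^{-n/3}$, then with probability at least $1-\kappa$ the synthesis $\kappa$-fails at $x_0$ simultaneously for all $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$.

The proof is given in Appendix C. The system contains many copies of the draw-and-test mechanism, each critical for a different budget. The optimization itself steers the strategy into a copy where memorization occurs.

Consider now instances with $N\le\varepsilon_0^{-n}$ and $\nu=2^n$, where $n>2s$. The fixed radius $\varepsilon_0$ needs $\Theta(\varepsilon_0^{-n})$ samples. A uniformly random radius needs between order $\varepsilon_0^{-n/2}$ and order $\varepsilon_0^{-n/2-3s}\log(1/\varepsilon_0)$. Thus randomization is a strict improvement for $n>6s$, and the coefficient $\frac12$ of $n$ is optimal. Statement 2 applies to every rule that selects the radius in the interval from the data, including cross-validation.

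## 7. Conclusion

For unbounded-time specifications and $n>2s$, the concentration rate is the exact worst-case sample size of the method of [1] with a fixed radius. Under Assumption 6.1, on grids with at most $\varepsilon_0^{-n}$ cells, a random radius halves the coefficient of $n$ in the exponent.

The examples are worst-case constructions whose target sets have fine structure depending on the scale of the radius. They limit this synthesis method, and we do not claim that they limit every algorithm. The factor $\varepsilon_0^{-3s}$ in Theorem 6.2 may not be optimal. The exact exponent for data-dependent radii also remains open.

## Appendix A. Proofs of Section 5

In Appendices A and C, lengths are measured in units of $h$, and $[k]=k+[0,1)^n$. Then
$$\operatorname{dist}([k],[k'])^2=\sum_j\big(\max\{|k_j-k'_j|-1,0\}\big)^2.$$

Fix a cell $q$ and a mode $a$. A noise value $v$ *reaches* a cell if $f_a(x)+v$ lies in it for some $x\in q$. It is *pinned* to the cell if this holds for all $x\in q$. Suppose that a cell is reached by only one atom of $p$. Its upper bound is then the empirical mass of that atom. Its lower bound is the same mass if the atom is pinned, and zero otherwise.

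Let $F$ be a union of active cells. Suppose that from every point of $F$ the true closed loop enters $q_u$ with probability at least $\pi$, and enters $X\setminus F$ with probability at most $\pi'$. Summing a geometric series gives
$$P_{\rm reach}(x,\sigma)\le\pi'/\pi\qquad(x\in F). \tag{A.1}$$

Both theorems follow from one lemma.

**Lemma A.1 (Memorization).** Let $U=\{1,2\}$ with $f_1$ constant. Let $\Delta\in(0,1]$ and $\tilde c=c/\varepsilon^s$. Suppose that the active cells are split into sets $F$ and $G$ with the following properties.

- **(a)** The nominal distribution of mode 1 gives mass at least $\frac14$ to $G$ and at most $\kappa\Delta/32$ to $q_u$. Each safe cell in its support has $\tilde c\ge32/(\kappa\Delta)$ to $q_u$, and $\tilde c\ge8$ to every other active cell.
- **(b)** For $q\in G$, each $\widehat\gamma\in\widehat\Gamma_{q,2}$ is supported on cells with $\tilde c\ge1$ to $G$, $\tilde c\ge1+\Delta$ to $F$, and $\tilde c\ge1+2/\kappa$ to $q_u$. It gives mass at least $1/M$ to cells that also have $\tilde c\ge1+\Delta$ to $G$.
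- **(c)** For $q\in F$, some $\gamma\in\Gamma_{q,2}$ has $\gamma(F)=1$.

Then $V\ge1-\kappa$ on all active cells, and every synthesized strategy uses mode 1 on $F$.

*Proof.* The budget for $\tilde c$ is one. By (a), every distribution $\gamma$ available under mode 1 satisfies
$$\gamma(q_u)\le\kappa\Delta/16,\qquad \gamma(G\cup Q_{\rm tgt})\ge\tfrac18. \tag{A.2}$$
Let $q\in G$, $\gamma\in\Gamma_{q,2}$ and $g=\gamma(Q_{\rm tgt})$. The two parts of (b) bound the transport cost from below, giving
$$1\ge1-g+\Delta\gamma(F)+\tfrac2\kappa\gamma(q_u),\qquad 1\ge1-g+\Delta(1/M-g).$$
Hence
$$g\ge\Delta\gamma(F)+\tfrac2\kappa\gamma(q_u),\qquad g\ge\Delta/(2M). \tag{A.3}$$

Use mode 1 on $F$ and mode 2 on $G$. Set $\varphi=1-\kappa$ on $F$ and $\varphi=1-\kappa+\kappa\Delta/2$ on $G$. On $F$, (A.2) gives
$$\gamma\varphi-\varphi(q)\ge\tfrac{\kappa\Delta}{2}\cdot\tfrac18-\gamma(q_u)\ge0.$$
On $G$, (A.3) gives
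$$\gamma\varphi-\varphi(q)\ge\tfrac\kappa2g-\tfrac{\kappa\Delta}2\gamma(F)-\gamma(q_u)\ge0.$$
From any active cell, the target is reached within two steps with probability at least $\Delta/(16M)$. Lemma 4.1 yields $V\ge1-\kappa$.

The number $V_0=H(q,1)$ does not depend on $q$. By (c) and induction, $V^k\le V_0$ on $F$ for all $k$. Thus $V=V_0$ and $1\in U^*(q)$ throughout $F$.

Let $m$ be the first index for which $Q^m$ meets $F$. At this stage, (c) makes mode 2 ineligible at every cell of $F$. So mode 1 is eligible at one cell of $F$, and hence at all of them. All of $F$ is therefore added at stage $m$, with mode 1. ∎

### Proof of Theorem 5.1

*The instance.* Fix an even integer $A$ with $A/2-4\ge32/\kappa$. Put $B=\lfloor1/(6A\varepsilon)\rfloor$, which is at least 2 for small $\varepsilon$. Define
$$Y=\{Ak:k\in[0:B-1]^n\}\setminus\{0\},\qquad y_*=-\tfrac A2e_1,\qquad \eta=\tfrac1{8AB}.$$
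The safe set is $[-3AB,3AB)^n\setminus[0]$. The active cells are $[y]$ for $y\in Y\cup\{y_*\}$, and $x_0\in[y_*]$. The modes are
$$f_1(x)=\tfrac12\mathbf 1,\qquad f_2(x)=(1-\eta)x-y_*+2e_1.$$
The noise has atoms
$$v_*=y_*+\tfrac14\mathbf 1,\qquad v_y=(1+\eta)y+\tfrac\eta2\mathbf 1\quad(y\in Y\cup\{0\}).$$
The atom $v_*$ has mass $\frac35$, and $v_0$ has mass $\pi=\kappa^2/64$. The remaining mass is uniform over $\{v_y:y\in Y\}$.

*The transitions.* Under mode 1, $v_*$ leads to $[y_*]$ and $v_y$ leads to $[y]$. In particular, $v_0$ leads to $q_u$.

Under mode 2, write a point of an active cell as $x=y+\xi$ with $\xi\in[0,1)^n$. Then
$$\begin{aligned}f_2(x)+v_*&=(y+2e_1)+\tfrac14\mathbf 1-\eta y+(1-\eta)\xi,\\ f_2(x)+v_{y'}&=(y+y'-y_*+2e_1)+\eta(y'-y)+\tfrac\eta2\mathbf 1+(1-\eta)\xi.\end{aligned}$$
The coordinates of $\eta y$ and $\eta(y'-y)$ are at most $\frac18$ in absolute value. Hence $v_*$ reaches exactly the cells indexed by $y+2e_1+\{0,1\}^n$. The atom $v_{y'}$ reaches only cells indexed by $y+y'-y_*+2e_1+\{-1,0,1\}^n$.

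If $y'=y$, the offset of $v_{y'}$ stays in $(0,1)^n$, so the atom is pinned. If $y'_j\ne y_j$, the $j$-th offset crosses $0$ or $1$ as $\xi$ varies, so it is not pinned.

Different atoms reach disjoint sets of cells. All these cells are target cells, because their first index is $1$, $2$ or $3$ modulo $A/2$ and they lie inside the box. Consequently, all lower bounds from $[y]$ vanish, except for one equal to $\widehat p(v_y)$ when $y\in Y$.

*The hypotheses of Lemma A.1.* Take $\Delta=1$. Let $G$ consist of the cells $[y]$, $y\in Y$, for which $v_y$ occurs in $S$, and let $F$ contain the other active cells. Consider the event
$$\tfrac12\le\widehat p(v_*)\le\tfrac7{10},\qquad \widehat p(v_0)\le\kappa/32.$$
By the inequalities of Chebyshev and Markov, it has probability at least $1-24/M-\kappa/2\ge1-\kappa$. We work on this event. Here $\tilde c=\operatorname{dist}^s$.

Mode 1 gives $G$ nominal mass at least $\frac3{10}-\kappa/32\ge\frac14$. Active cells are at distance at least $A/2-1$ from one another and from $q_u$. This gives (a).

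Let $[y]\in G$. The cells reached by $v_*$ are at distance at least one from $[y]$, and at least $A/2-4$ from all other non-target states. The cells reached by the other atoms have first index in $A/2+\{1,2,3\}+A\mathbb N_0$. They are at distance at least $A/2-4$ from every non-target state. One of them has lower bound $\widehat p(v_y)\ge1/M$. This gives (b).

Let $[y]\in F$. All lower bounds vanish, so a nominal distribution may put mass $\frac12$ on each of $[y+2e_1]$ and $[y+2e_1+e_2]$. Moving this mass to $[y]$ costs exactly one. This gives (c).

*The true probability.* By Lemma A.1, $V(x_0)\ge1-\kappa$ and the strategy uses mode 1 on $F$. A draw enters $q_u$ with probability $\pi$, enters $G$ with probability at most $M/|Y|$, and otherwise stays in $F$. By (A.1), $P_{\rm reach}(x_0,\sigma)\le\kappa$ whenever $M\le\kappa^3|Y|/64$. Since $|Y|=B^n-1$, the theorem follows. ∎

### Proof of Theorem 5.2

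*The instance.* Put
$$\Delta=\frac2{5R^2},\qquad B=\Big\lfloor\sqrt{R/(960\varepsilon)}\Big\rfloor,\qquad A=40B,\qquad W=AB.$$
For small $c_0$, the restriction on $R$ gives $B\ge R$ and
$$(W/R)^s\ge(96\varepsilon)^{-s}\ge32/(\kappa\Delta). \tag{A.4}$$
Let $Y=(6R\mathbb Z\times(2\mathbb Z)^{n-1})\cap[0,B)^n$, so that $|Y|\ge B^n/(6R\,2^{n-1})$.

The noise has an atom $v_\dagger=3We_2$ of mass $\pi=\kappa^2\Delta/64$. The remaining mass is uniform over the atoms $v_y=Ay$, $y\in Y$. The safe set is $[-12W,12W)^n\setminus[v_\dagger]$, which fits in the unit cube after scaling by $h=\varepsilon/R$.

For $y\in Y$, put $z_y=y+6We_2$ and define the class of active cells
$$D_y=\{[Ay]\}\cup\{[z_y+v+(R+1)e_1]:\ v\text{ is an atom and }v\ne v_y\}.$$
All other safe cells are targets, and $x_0\in[0]$.

Distinct atoms differ by at least $2A$ in some coordinate. Distinct elements of $Y$ differ by at least 2 in some coordinate, and by less than $B$ in all coordinates. Hence the active cells have pairwise disjoint closures. Set $f_1=\frac12\mathbf 1$, and set $f_2=z_y+\frac12\mathbf 1$ on $D_y$. Tietze's theorem extends $f_2$ continuously to $\mathbb R^n$.

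*The transitions.* Under mode 1, atom $v$ leads to $[v]$. Each cell $[Ay]$ is at distance at least $8R$ from other active cells and at least $W$ from $q_u$.

Under mode 2 from $D_y$, atom $v$ leads to $[z_y+v]$. This cell is at distance at least $W$ from $q_u$ and from all cells $[Ay']$. Its distance from $[z_{y'}+v'+(R+1)e_1]$ is

- at least $3R$ if $v'\ne v$ or $y'_1\ne y_1$;
- at least $\sqrt{R^2+1}$ if $v'=v$, $y'_1=y_1$ and $y'\ne y$;
- exactly $R$ if $v'=v$ and $y'=y$.

The last cell is active precisely when $v\ne v_y$. Here $\tilde c=(\operatorname{dist}/R)^s$, and $(1+R^{-2})^{s/2}\ge1+\Delta$.

*Conclusion.* Let $G$ be the union of the classes $D_y$ for which $v_y$ is sampled, and let $F$ be the union of the others. Assume $M\le\kappa\pi|Y|$. With probability at least $1-\kappa/2-M/|Y|\ge1-\kappa$, we have $\widehat p(v_\dagger)\le\kappa\Delta/32$ and $v_0$ is not sampled.

On this event, the distances above and (A.4) give (a) and (b) of Lemma A.1. The mass $1/M$ in (b) comes from $v_y$. If $v_y$ is not sampled, all nominal mass can be moved into $D_y$ at cost one, which gives (c).

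Thus $V(x_0)\ge1-\kappa$, and (A.1) gives $P_{\rm reach}(x_0,\sigma)\le M/(\pi|Y|)\le\kappa$. Finally, $\kappa\pi|Y|\ge c_0R^{-3}(R/\varepsilon)^{n/2}$ for small $c_0$. ∎

## Appendix B. Proof of Theorem 6.2

Write $V[S,r]$ for the certificate computed from data $S$ with budget $r$. It is nonincreasing in $r$.

**Lemma B.1 (Samples versus Budget).** Under Assumption 6.1, if $S$ and $S'$ differ in at most $m$ entries, then for all $r\ge0$,
$$V[S,\,r+2\nu n^{s/2}m/M]\le V[S',r].$$

*Proof.* Fix $q$ and $a$, and put $e=2\nu m/M$. Changing one sample changes the two bounds of at most $2\nu$ successor states, each by at most $1/M$.

Take a nominal distribution $\widehat\gamma'$ for $S'$ and clip its entries to the intervals for $S$. This changes it by at most $e$ in $\ell_1$. Since the nominal set for $S$ is nonempty, total mass one can be restored within the intervals by a further change of at most $e$. The resulting nominal distribution $\widehat\gamma$ shares mass at least $1-e$ with $\widehat\gamma'$.

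Given a transport plan from $\widehat\gamma'$ to $\gamma$, keep the part that starts from the shared mass, and couple the remainder arbitrarily. All costs are at most $n^{s/2}$. So the new plan from $\widehat\gamma$ to $\gamma$ costs at most $n^{s/2}e$ more. Every choice of the adversary for $(S',r)$ is therefore available for $(S,r+n^{s/2}e)$. ∎

We also use the standard consequence of symmetrization, the finite-class Rademacher bound and bounded differences [18, Section 3]. Suppose that a class of $[0,1]$-valued functions has at most $K$ restrictions to any $m$ points. Then, for the empirical distribution $\widehat p_m$ of $m$ independent samples, with probability at least $1-\beta'$,
$$\sup_\varphi|\widehat p_m\varphi-p\varphi|\le4\sqrt{\log(2K/\beta')/m}. \tag{B.1}$$

To count restrictions, fix $m$ points and let a shift $z$ range over a translate of one cell. In each coordinate, each shifted point changes its cell index at most once. So the tuple of cells containing the shifted points takes at most $(m+1)^n$ values.

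*Proof of Theorem 6.2.* Put $\theta=\varepsilon_0^s$ and $\rho=\varepsilon^s$. The density of $\rho$ on $[\theta,2^s\theta]$ is at most $1/\theta$. Let $\lambda=C_1\log(2NM)$, where $C_1=C_1(n,\beta)$ is large. Define
$$\zeta=\frac{\theta\delta}{22},\qquad b=\Big\lceil\frac\lambda{\zeta^2}\Big\rceil,\qquad \tau=\frac{2^n}{\zeta^2M},\qquad d=\frac{4\nu n^{s/2}b}M.$$
For large $C_0$, the hypothesis on $M$ gives
$$b\le M,\qquad 2d\le\theta,\qquad 2^n\tau\,\frac{6dN}{\beta\theta}\le\zeta. \tag{B.2}$$
Indeed, the first two inequalities require $M$ of order $\lambda\theta^{-3}$. The third requires $M^2$ of order $N\lambda\theta^{-6}$.

Let $V=V[S,\rho]$. We regard a function $g$ on $Q$ as a function on $\mathbb R^n$ and write $g_z(v)=g(z+v)$. We first show that, with probability at least $1-\beta$,
$$\widehat pV_z\le pV_z+\theta\delta/2\qquad\text{for all }z\in\mathbb R^n. \tag{B.3}$$
Let $Z$ be the union of the cells of $p$-mass greater than $\tau$. There are at most $1/\tau$ such cells.

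*Frequent noise values.* Consider the sets $\{v\in Z:z+v\in E\}$, where $E$ is any union of cells. We may take $z\in[0,h)^n$. The set $z+Z$ meets at most $2^n/\tau=\zeta^2M$ cells. So this class has at most $(M+1)^n2^{\zeta^2M}$ restrictions to $M$ points.

Apply (B.1) and integrate over the level sets of $V$. With probability at least $1-\beta/3$,
$$(\widehat p-p)(1_ZV_z)\le4\sqrt{\zeta^2+\lambda/M}\le6\zeta\qquad\text{for all }z. \tag{B.4}$$

*Sensitive cells.* Put $w=V[S,\rho-2d]-V[S,\rho]\ge0$. For fixed $S$ and $q$, the function $r\mapsto V[S,r](q)$ is monotone with values in $[0,1]$. Hence
$$\mathbb E_\rho\,w(q)\le\frac1\theta\int_\theta^{2^s\theta}\big(V[S,r-2d](q)-V[S,r](q)\big)\,dr\le\frac{2d}\theta.$$
With probability at least $1-\beta/3$, we therefore have $\sum_qw(q)\le6dN/(\beta\theta)$.

A translate of a cell meets at most $2^n$ cells, so its part outside $Z$ has $p$-mass at most $2^n\tau$. Also $w(q_u)=0$. By (B.2),
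$$p(1_{Z^c}w_z)\le\zeta\qquad\text{for all }z. \tag{B.5}$$

*Rare noise values.* Split the sample indices into blocks of sizes between $b$ and $2b$. For a block $I$, let $S^I$ be $S$ with the entries in $I$ replaced by zero. Put $V^I=V[S^I,\rho-d]$. This function is independent of the samples in $I$. Two applications of Lemma B.1 give
$$V\le V^I\le V+w. \tag{B.6}$$

Condition on $\rho$ and $S^I$. On $m$ given points, the function $1_{Z^c}V^I_z$ vanishes unless $z$ lies in one of $mN$ translates of a cell. Hence these functions have at most $1+mN(m+1)^n$ restrictions.

Apply (B.1) with $\beta'=\beta/(3M)$ to the empirical distribution $\widehat p_I$ of each block. With probability at least $1-\beta/3$, for all $I$ and $z$,
$$(\widehat p_I-p)(1_{Z^c}V^I_z)\le4\sqrt{\lambda/b}\le4\zeta.$$
Together with (B.5) and (B.6), this gives $\widehat p_I(1_{Z^c}V_z)\le p(1_{Z^c}V_z)+5\zeta$. Average over the blocks with weights $|I|/M$ and add (B.4). Since $11\zeta=\theta\delta/2$, we obtain (B.3).

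*Validity.* Let $x$ lie in an active cell $q$ with $V(q)>\delta$. Let $a\in U^*(q)$ be the synthesized mode, and put $z=f_a(x)$.

The empirical transition distribution from $x$ belongs to $\widehat\Gamma_{q,a}$. Moving a fraction $\theta$ of all its mass to $q_u$ costs at most $\theta\le\rho$. Therefore $V(q)\le(1-\theta)\widehat pV_z$. By (B.3),
$$pV_z\ge(1+\theta)V(q)-\theta\delta/2\ge V(q)+\theta\delta/2.$$

Stop the true process when it reaches the target or a state with $V\le\delta$, which includes $q_u$. Until then, the bounded process $V(\mathbf x_k)$ has drift at least $\theta\delta/2$. So the stopping time is almost surely finite. Optional stopping gives $V(x)\le P_{\rm reach}(x,\sigma)+\delta$. For the remaining initial states this inequality is immediate. ∎

## Appendix C. Proof of Theorem 6.3

*The sets.* Put $\alpha=\kappa^2/400$ and $h=2\varepsilon_0\alpha^{-1/s}$. Then $N\le h^{-n}\le\varepsilon_0^{-n}$. In units of $h$, the budget $\rho=(\varepsilon/h)^s$ lies in $[2^{-s}\alpha,\alpha]$.

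Fix a positive integer $\ell$ with $\Lambda:=\ell^s\ge2^{s+1}/\alpha$, and put $A=2\ell+10$. Let $B_1,B_2$ be positive integers with $20AB_1B_2h\le1$. Put $L=B_1^n$ and $T=B_2^n$. Enumerate the points
$$\{a_1,\dots,a_L\}=A\big(e_2+3[0:B_1-1]^n\big),\qquad \{b_1,\dots,b_T\}=3AB_1[0:B_2-1]^n.$$

The active cells are the *home cells* $[b_j]$ and the cells $q_{ij}=[a_i+b_j]$. We take $x_0\in[b_1]$. The safe set is $[-10AB_1B_2,10AB_1B_2)^n$ with the obstacles
$$[b_j+2e_1]\qquad\text{and}\qquad[a_i+b_j-(\ell+2)e_1]$$
removed, for all $i$ and $j$.

*The noise.* Put $e_{23}=e_2+e_3$ and $\eta=1/(8L)$. The noise takes the following values.

| Value | Probability |
|---|---|
| $v_*=-\frac14e_{23}$ | $1/2$ |
| $v_\dagger=2e_1-\frac14e_{23}$ | $\kappa/16$ |
| *calibration values* $(3+\frac{1+\omega}4)e_1+\frac14e_{23}$, with $\omega$ uniform on $(0,1)$ | $3\alpha$ in total |
| $v_i=a_i+\eta i(e_2-e_3)+\frac\eta2e_{23}$, for $i\in[1:L]$ | equal shares of the remainder |

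*The modes.* Put $t_j=j/(2T)$. The draw modes $j\in[1:T]$ are the constant maps
$$f_j=b_j+\tfrac12\mathbf 1+\tfrac{1-t_j}4e_1.$$
The test mode $0$ is defined on $q_{ij}$, with $o=a_i+b_j$ and $\xi\in[0,1)^n$, by
$$f_0(o+\xi)=o-e_1+\Big(\tfrac{1+(2-t_j)\xi_1}4,\ \tfrac{\xi_2}2-\eta i,\ \tfrac{\xi_3}2+\eta i,\ \tfrac12,\dots,\tfrac12\Big).$$
On the home cells, $f_0$ is a constant so distant that the next state is always unsafe. The active cells have disjoint closures, so $f_0$ extends continuously. Assumption 6.1 holds with $\nu=2^n$, and there are $T+1\le N$ modes.

*The data.* Put $u_i=\widehat p(v_i)$ and $u=\sum_iu_i$. Let $m$ be the empirical mass of the calibration values, and let $m_j$ be the mass of those with $\omega<t_j$. Almost surely no sampled $\omega$ equals a threshold $t_j$. For $M\ge C_0$, Chebyshev's inequality shows that with probability at least $1-\kappa/2$,
$$\widehat p(v_*)\ge\tfrac14,\quad u\ge\tfrac14,\quad \widehat p(v_\dagger)+m\le\tfrac\kappa8,\quad m_T>\alpha,\quad m-m_T\ge\alpha. \tag{C.1}$$

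Call $\rho$ *matched* if some index $j^*$ has $m_{j^*}=\lfloor M\rho\rfloor/M$. In Steps 1–5 we assume that (C.1) holds and $\rho$ is matched.

The values $H_j=H(q,j)$ of the draw modes do not depend on $q$. Put $V_0=\max_{j\ge1}H_j$. The home cells have value $V_0$.

*Step 1: the nominal set of a test.* Apply mode 0 at $q=q_{ij}=[o]$. Adding the noise values to $f_0$ gives the following.

- The atom $v_*$ reaches the four cells indexed by $o-e_1-\{0,1\}e_2-\{0,1\}e_3$. Each has upper bound $\widehat p(v_*)\ge\frac14$. Each is at distance zero from $q$ and at distance $\ell$ from $q_u$.
- The atom $v_\dagger$ reaches those four cells shifted by $2e_1$.
- A calibration value lands in $[o+2e_1]$ when $\xi_1=0$. It is pinned there if $\omega<t_j$. Otherwise it lands in $[o+3e_1]$ once $\xi_1$ is close enough to one.
- The atom $v_{i'}$ has offsets $\pm\eta(i'-i)+\frac\eta2+[0,\frac12)$ in coordinates 2 and 3. So it is pinned exactly when $i'=i$. The cells it reaches have second index in $2A+3A\mathbb Z+\{-1,0\}$. They are at distance at least $A-2$ from all non-target states.

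Thus the only lower bounds that can be positive are $m_j$ on $[o+2e_1]$ and $u_i$ on $[o+a_i-e_1]$. We call these two cells *forced*. The first is at distance one from $q$, and the second is farther away.

Every reached cell is a target cell at distance at least $\ell$ from all non-target states other than $q$. For the forced cells this distance is at least $\ell+1$.

*Step 2: the value of a test.* We claim that
$$V(q_{ij})=\max\Big\{V_0,\ \frac r{r+\rho/\Lambda}\Big\}\qquad\text{if }r:=m_j+u_i>\rho. \tag{C.2}$$
Write $q=q_{ij}$ and $\psi=r/(r+\rho/\Lambda)$.

The adversary can put the minimum mass $r$ on the forced cells and spread $1-r\ge\frac14$ over the four cells reached by $v_*$. It can then send $\rho/\Lambda$ of the latter mass to $q_u$, and the rest to $q$ at no cost. Hence
$$H(q,0)\le r+(1-r-\rho/\Lambda)V(q).$$
If $V(q)>V_0$, then $V(q)=H(q,0)$, and so $V(q)\le\psi$.

For the converse we use a Lagrange multiplier for the budget, as in the dual program of [1]. Let $\varphi$ equal one on the target, $\psi$ at $q$, and zero elsewhere. Put $\mu=\psi/\Lambda$. For every reached cell $q'$ and every state $q''$, Step 1 gives
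$$\varphi(q'')+\mu c(q',q'')\ge\psi.$$
If $q'$ is forced, the left side is at least $\min\{1,\psi(1+1/\Lambda)\}$, which equals one because $r>\rho$. Integrating over a transport plan shows that every $\gamma\in\Gamma_{q,0}$ satisfies
$$\gamma\varphi\ge r+(1-r)\psi-\mu\rho=\psi.$$
Moreover, $\gamma(Q_{\rm tgt})\ge r-\rho>0$, since removing forced mass from the target costs at least one per unit. Lemma 4.1 gives $V(q)\ge\psi$, which proves (C.2).

*Step 3: the value of a draw.* Under mode $j$, the nominal distribution puts mass $u_i$ on $q_{ij}$, mass $\widehat p(v_*)$ on $[b_j]$, and mass $\widehat p(v_\dagger)$ on $q_u$. It puts mass $m_j$ on $[b_j+3e_1]$, which touches an obstacle. It puts mass $m-m_j$ on $[b_j+4e_1]$, which is at distance one from that obstacle. We claim that
$$H_j=\sum_iu_iV(q_{ij})+\widehat p(v_*)V_0+(m-m_j)-\rho. \tag{C.3}$$

The adversary attains this value by sending to $q_u$ all the mass of $[b_j+3e_1]$ and mass $\rho$ from $[b_j+4e_1]$. This is possible because $m-m_j\ge\alpha\ge\rho$.

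Conversely, let $q'$ be one of $q_{ij}$, $[b_j]$ and $[b_j+4e_1]$. Every other cell touching $q'$ is a target cell, and positive costs are at least one. So $V(q'')+c(q',q'')\ge V(q')$ for every $q''$. Integrating over a transport plan proves (C.3).

*Step 4: the selected draw modes.* Suppose $u_i>0$ and $m_j\ge m_{j^*}$. Then $m_j+u_i\ge m_{j^*}+1/M>\rho$, so (C.2) applies. For $r\ge\rho$, the derivative of $r/(r+\rho/\Lambda)$ is at most $1/(\Lambda\rho)\le\frac12$. If $m_j>\rho$, equation (C.3) therefore gives
$$H_j-H_{j^*}\le\tfrac12(m_j-m_{j^*})-(m_j-m_{j^*})<0.$$
Thus every draw mode belonging to some $U^*(q)$ has $m_j\le\rho$.

Equations (C.2) and (C.3) also give
$$V_0\ge H_{j^*}\ge u(1-1/\Lambda)+\widehat p(v_*)V_0.$$
By (C.1), $1-\widehat p(v_*)\le u+\kappa/8\le u(1+\kappa/2)$. Hence
$$V(x_0)=V_0\ge\frac{1-1/\Lambda}{1+\kappa/2}\ge1-\kappa.$$

*Step 5: the true probability.* Let $F$ consist of the home cells and the cells $q_{ij}$ with $u_i=0$ and $m_j\le\rho$.

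At such a $q_{ij}$, Step 1 shows that under mode 0 the adversary can return all mass to $q_{ij}$ at cost $m_j\le\rho$. So mode 0 is never eligible there. It is not eligible at a home cell either. By Step 4, every synthesized strategy therefore uses on $F$ only draw modes with $m_j\le\rho$.

Such a draw enters $q_u$ with probability $\kappa/16$. It enters $X\setminus F$ only through a calibration value or a sampled atom $v_i$. If $M\le\kappa^2L/32$, then (A.1) gives
$$P_{\rm reach}(x_0,\sigma)\le\frac{16}\kappa\Big(3\alpha+\frac ML\Big)\le\kappa.$$

*Step 6: matching the budget.* Generate the samples from $M$ independent uniform variables $\chi$ on $[0,1]$. A sample is a calibration value when $\chi<3\alpha$, and then $\omega=\chi/(3\alpha)$. Thus $Mm_j$ counts the variables below $3\alpha t_j$. Write $\chi_{(1)}<\dots<\chi_{(M)}$ for their order statistics.

Let $k=\lfloor M\rho\rfloor$, which lies in $[1:M-1]$ for $M\ge C_0$. On (C.1) we have $\chi_{(k+1)}<3\alpha t_T$. So $\rho$ is matched whenever
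$$\chi_{(k+1)}-\chi_{(k)}>\frac{3\alpha}{2T},$$
because some threshold $3\alpha t_j$ then lies between these two order statistics.

Each spacing has the Beta$(1,M)$ distribution, so it is at most $t$ with probability at most $Mt$. Hence the probability that (C.1) holds and a given $\rho$ is unmatched is at most $M/T$. By a union bound over $k$, the probability that (C.1) holds and some $\rho\in[2^{-s}\alpha,\alpha]$ is unmatched is at most $M^2/T$.

For statement 1, take $B_1=B_2=\lfloor(20Ah)^{-1/2}\rfloor$. For small $c_0$, the bound $M\le c_0\varepsilon_0^{-n/2}$ gives $M\le\kappa^2L/32$ and $M/T\le\kappa/2$.

For statement 2, take $B_1=\lfloor(20Ah)^{-1/3}\rfloor$ and $B_2=B_1^2$. For small $c_0$, the bound $M\le c_0\varepsilon_0^{-n/3}$ gives $M\le\kappa^2L/32$ and $M^2/T\le\kappa/2$. ∎
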